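\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\bo{\mathring{\beta}}
\def\T{M_{\mathring{\beta}}}
\def\hM{\hat M_{PDMR}}
\def\C{\mathcal{C}}

\title{A sharp penalty threshold for partition selection by PDMR with high-dimensional categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PDMR algorithm of Nowakowski, Pokarowski, Rejchel and So{\l}tys merges levels of categorical predictors by clustering Group Lasso estimates and applying an information criterion with penalty $\lambda^2$ per parameter. Its authors bounded the probability of choosing too small a model. They left open the case of too large a model and the extension beyond linear regression. We bound the probability of any selection error, and show that overfitting is governed by the size $m$ of the largest true cluster of levels. If $\log p=o(m)$, the threshold for consistency under $\sigma$-subgaussian noise is $\lambda^2=\sigma^2m$, with sharp constant. Hence the original assumptions do not imply consistency in general, although we prove that they do for high-dimensional designs whose factors have equally many levels. We also prove consistency of PDMR in logistic regression. Finally, we give a variant with no condition on $m$ and a weaker separation requirement. For $p\geq 2n$ the requirement drops by a factor of the order of the average number of levels.
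\end{abstract}

\section{Introduction}

A regression on factors with many levels is hard to read until levels with the same effect have been pooled. Recovering these pools from data is called \emph{partition selection}. It differs from ordinary variable selection in the number of ways in which a model can grow. One more numerical predictor can be chosen in at most $p$ ways, whereas a single cluster of $m$ levels can be cut into two in $2^{m-1}-1$ ways. Both changes add one parameter, so a classical information criterion charges the same price for them.

Early methods of partition selection, such as CAS-ANOVA \cite{BR} and DMR \cite{DMR}, were analysed for fewer parameters than observations, $p<n$. For SCOPE, Stokell et al.\ \cite[Theorem 6]{SST} show that the oracle estimator is one of the blockwise optima of a nonconvex objective. Behdin et al.\ \cite[Theorem 3]{BBRM} prove exact recovery for the global solution of a mixed integer program. They assume normal errors and nonzero clusters of comparable size, and their design condition differs from the one used here.

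The two works closest to ours start from the Group Lasso \cite{YL}. GLAMER \cite[Proposition 2]{GLAMER} recovers the true partitions by thresholding differences of estimates, provided that the threshold lies in a window with unknown endpoints. PDMR \cite{NPRS} replaces this threshold by an information criterion. The main result of \cite{NPRS} says that PDMR is unlikely to return a strict submodel of the true model. That paper closes with two problems: to bound the probability of a supermodel, and to treat generalized linear models.

The present paper contains the following results.

1. Theorem \ref{main} bounds the probability that PDMR returns any wrong model. Its hypotheses are weaker than those of \cite[Theorem 1]{NPRS}, which it implies. Supermodels are excluded once $\lambda$ exceeds roughly $\sigma(\sqrt{m}+\sqrt{2\log p})$. For high-dimensional designs with equally many levels per factor, this holds automatically (Corollary \ref{cor}).

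2. Theorem \ref{lower} shows that the threshold $\sigma^2m$ is sharp. Below it, PDMR can overfit with probability tending to one while all assumptions of \cite{NPRS} hold, however strong the signal is. No other penalty that depends only on the model dimension removes the difficulty (Proposition \ref{nopen}). Items 1 and 2 settle the first problem.

3. Theorem \ref{logit} proves selection consistency of PDMR in logistic regression, which answers the second problem for that model.

4. Theorem \ref{variant} concerns a variant of PDMR based on convex programs. It has one explicit tuning parameter and needs no condition on $m$. For every design with $p>n$, its requirement on the squared separation is smaller than those of \cite{NPRS,GLAMER} by a factor of at least $(p-n)/(4r)$, where $r$ is the number of factors.

Section \ref{sec:model} recalls the setting and the algorithm, and Section \ref{sec:prop} states the results. The proofs are in the supplementary materials.

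\section{Models and the algorithm}
\label{sec:model}

As in \cite[Section 2.2]{NPRS}, all $r$ predictors are factors. The $k$-th factor has levels $0,1,\ldots,p_k$, each observed at least once. The nonrandom $n\times p$ matrix $X$ has rows $x_{i.}^T$, and its columns $x_{j,k}$ are indicators of levels. Level $0$ is left out for $k\geq2$, so $p=1+\sum_kp_k$. We write $\beta=(\beta_1^T,\ldots,\beta_r^T)^T$ and put $\beta_{0,k}=0$ for $k\geq2$.

The responses are independent, and $y_i=\dot\gamma(x_{i.}^T\bo)+\varepsilon_i$, where
\begin{equation}
\label{subg}
\mathbb{E}\exp(u\varepsilon_i)\leq\exp(\sigma^2u^2/2),\qquad u\in\mathbb{R}.
\end{equation}
In the \emph{linear model}, $\gamma(t)=t^2/2$. In the \emph{logistic model}, $\gamma(t)=\log(1+e^t)$, $y_i\in\{0,1\}$ and $\sigma=1/2$. The loss is
$$
\ell(\beta)=\sum_{i=1}^n[\gamma(x_{i.}^T\beta)-y_ix_{i.}^T\beta],
$$
and its gradient satisfies $\dot\ell(\bo)=-X^T\varepsilon$.

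\subsection{Notations}

The $\ell_q$ norm is $|\cdot|_q$ and the Euclidean norm is $\|\cdot\|$. Let $W$ be the diagonal matrix with entries $\|x_{j,k}\|$, let $W_k$ be its $k$-th block, and put $\Omega(\beta)=\sum_k\|W_k\beta_k\|$.

A model $M=(P_1,\ldots,P_r)$ consists of a partition of the levels of each factor into clusters. The space $L_M$ contains the vectors $\beta$ that are constant on clusters, and
$$
|M|=\dim L_M=1+\sum_k(|P_k|-1).
$$
We write $M\subseteq M'$ if $L_M\subseteq L_{M'}$. Further, $\ell_M=\inf_{L_M}\ell$, and $H_M$ is the orthogonal projection onto $XL_M$. No rank condition is imposed.

The true model $\T$ joins exactly those levels of a factor that have equal coefficients in $\bo$. We assume $|\T|\geq2$. Let $\Delta$ be the smallest nonzero value of $|\bo_{j_1,k}-\bo_{j_2,k}|$. The new quantity in our analysis is
$$
m=\text{the largest number of levels in a cluster of }\T .
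$$
An irrelevant factor counts as one cluster, with $p_k+1$ levels.

\subsection{The algorithm}

For $\lambda>0$, PDMR \cite{NPRS} proceeds as follows.

\noindent{\bf (1) Screening.} Compute a minimizer $\hat\beta$ of $\ell(\beta)+\lambda\Omega(\beta)$.

\noindent{\bf (2a) Nested family.} If $\hat\beta_k=0$, merge all levels of factor $k$ from the start. Otherwise apply complete linkage clustering to the numbers $\hat\beta_{0,k},\ldots,\hat\beta_{p_k,k}$. Performing the merges of all factors one at a time, in order of height, gives a nested family $\mathcal{M}$ that ends with the intercept-only model.

\noindent{\bf (2b) Information criterion.} Let $\hM$ minimize $2\ell_M+\lambda^2|M|$ over $\mathcal{M}$.

\noindent{\bf (2c) Refitting.} Minimize $\ell$ within the selected model.

\section{Statistical properties of PDMR}
\label{sec:prop}

Let $S=\{k:\bo_k\neq0\}$. For $a\in[0,1)$ we use the cone and the cone invertibility factor of \cite{NPRS}, which extend those of Ye and Zhang \cite{YZ}:
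$$
\C_a=\Big\{v:\sum_{k\notin S}\|W_kv_k\|\leq\sum_{k\in S}\|W_kv_k\|+a|Wv|_1\Big\},
\qquad
\zeta_a=\inf_{0\neq v\in\C_a}\frac{|W^{-1}X^TXv|_\infty}{|v|_\infty}.
$$

\subsection{Estimation consistency of Group Lasso}

For a general loss, \cite[equation (5)]{GLAMER} replaces $X^TXv$ by $\dot\ell(\bo+v)-\dot\ell(\bo)$ and keeps the infimum over the whole cone. The logistic gradient is bounded, so that infimum is zero in the logistic model. We therefore use a local version,
$$
\zeta_a(\rho)=\inf\left\{\frac{|W^{-1}[\dot\ell(\bo+v)-\dot\ell(\bo)]|_\infty}{|v|_\infty}:\ v\in\C_a,\ 0<|v|_\infty\leq\rho\right\}.
$$
In the linear model $\zeta_a(\rho)=\zeta_a$. In the logistic model $\zeta_a(\rho)>0$ whenever $\zeta_a>0$, because $v^T[\dot\ell(\bo+v)-\dot\ell(\bo)]$ dominates a positive multiple of $\|Xv\|^2$ on bounded sets. For a single factor, $\zeta_a(\rho)\geq\ddot\gamma(|\bo|_\infty+\rho)\min_j\|x_{j,1}\|$.

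\begin{lemma}
\label{est}
In either model, suppose that $(1+a)\lambda<\rho\,\zeta_a(\rho)$ for some $a\in(0,1)$ and $\rho>0$. With probability at least $1-2p\exp(-a^2\lambda^2/(2\sigma^2))$, every Group Lasso solution satisfies
$$
|\hat\beta-\bo|_\infty\leq(1+a)\lambda/\zeta_a(\rho)<\rho .
$$
\end{lemma}

The linear case is \cite[Lemma 1]{NPRS}. We reuse its cone argument and add a continuation step that keeps the solution in the local region. Other localized invertibility factors for the Lasso appear in \cite{HZ}.

The next fact shows that $a$ has to be small in high dimensions.

\begin{proposition}
\label{small}
If $p>n$ and $\zeta_a>0$, then $a^2<r/(p-n)$.
\end{proposition}

\subsection{Partition selection of PDMR}

In the linear model, put
\begin{equation}
\label{delta}
\delta=\min_{M\subsetneq\T}\ \inf_{\beta\in L_M}\frac{\|X(\beta-\bo)\|^2}{|\T|-|M|}.
\end{equation}
Theorem 1 of \cite{NPRS} assumes that
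\begin{equation}
\label{old}
a^2\lambda^2\geq2\sigma^2\log\frac{|\T|^2}{2\log2},
\qquad
(1+a)\lambda<\min\big(\Delta\zeta_a/4,\ \sqrt\delta/2\big),
\end{equation}
and concludes that $P(\hM\subsetneq\T)\leq(2p+|\T|^2)\exp(-a^2\lambda^2/(2\sigma^2))$.

\begin{theorem}
\label{main}
In the linear model, suppose that for some $a\in(0,1)$
\begin{equation}
\label{new}
(1+a)\lambda<\min\big(\Delta\zeta_a/4,\ \sqrt\delta\big).
\end{equation}
Let $\lambda_*=\min\{a\lambda,(\lambda-\sigma\sqrt{m-1})_+\}$. Then
\begin{align}
P(\T\not\subseteq\hM)&\leq2(p+|\T|-1)\exp\Big(-\frac{a^2\lambda^2}{2\sigma^2}\Big),\label{b1}\\
P(\hM\neq\T)&\leq4p\exp\Big(-\frac{\lambda_*^2}{2\sigma^2}\Big).\label{b2}
\end{align}
\end{theorem}

Inequality \eqref{b1} strengthens the earlier theorem. The first condition in \eqref{old} is dropped, $\delta$ may be four times smaller, and the term $|\T|^2$ becomes linear. Inequality \eqref{b2} gives selection consistency.

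The proof avoids counting supermodels. A supermodel with $d$ additional parameters cuts at most $d$ true clusters, so it lies in the model in which these clusters are broken into single levels. It is then enough to count sets of true clusters. A penalty per cluster that grows with the number of levels also appears in the prediction bound of \cite[Theorem 2]{BBRM}. There that number is multiplied by a logarithm, while here the two contributions are added.

By Proposition \ref{small}, in high dimensions the requirement involving $m$ often follows from the others.

\begin{corollary}
\label{cor}
Suppose that $p>n$ and
\begin{equation}
\label{auto}
m-1\leq2\big(\sqrt{(p-n)/r}-1\big)_+^2\log(4p).
\end{equation}
Then \eqref{new}, and hence also \eqref{old}, implies
$$
P(\hM\neq\T)\leq4p\exp\big(-a^2\lambda^2/(2\sigma^2)\big).
$$
Condition \eqref{auto} holds if $p\geq2n$ and all factors have the same number $L\geq9$ of levels.
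\end{corollary}

This covers the dimensions used in the simulations of \cite{NPRS}, namely $n=500$, $r=100$ and $L=24$. For bounded $m$ and fixed $a$, we have $\lambda_*=a\lambda$ anyway once $\lambda/\sigma$ is large.

\subsection{Sharpness of the penalty threshold}

Consider the following example. The first factor has levels $0,\ldots,m$, where $m\geq3$. Level $0$ is observed $2m$ times, and every other level $n_0$ times. Fix a set $J$ of $m$ observations from level $0$. The other $r-1\geq0$ factors are binary, and their columns are indicators of arbitrary nonempty subsets of $J$. Thus $n=(n_0+2)m$, and $p=m+r$ may be far larger than $n$. Let $\bo_{0,1}=\Delta$, and let all other coefficients be zero. Then $|\T|=2$ and the largest cluster has $m$ levels.

\begin{theorem}
\label{lower}
In the linear model with this design, for every $a\in(0,1)$ and $\lambda>0$, the second condition in \eqref{old} holds for all large $\Delta$.

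Let $m\to\infty$, where $r,n_0,\lambda,\Delta$ may depend on $m$ and
$$
\Delta\geq2\lambda+8\sigma\sqrt{\log m},\qquad(r-1)\exp\big(-\lambda^2/(32\sigma^2)\big)\to0 .
$$
Then $P(\T\subsetneq\hM)\to1$ in each of the following cases:

\noindent (a) $n_0=1$, the errors equal $\pm\sigma$ with equal probabilities, and $m-\lambda^2/\sigma^2\to\infty$;

\noindent (b) the errors have any fixed common distribution that satisfies \eqref{subg}, with variance $\nu\sigma^2>0$, and $\lambda^2\leq\nu^{3/2}\sigma^2m/(16\sqrt{\log m})$.
\end{theorem}

To see the threshold, fix $a$ and $c>0$, and let $\lambda^2=c\sigma^2m$ with $\log p=o(m)$. If $c>1$, Theorem \ref{main} gives consistency for all designs, coefficients and errors that satisfy \eqref{subg} and \eqref{new}. If $c<1$, part (a) gives problems that satisfy even \eqref{old}, on which PDMR fails with probability tending to one.

Part (b) shows that the failure is not peculiar to two-point errors. It includes normal errors, for which $\nu=1$. It also includes the choice $\lambda^2\asymp\sigma^2\log p$ proposed in \cite{NPRS}, already for $r=1$. That choice has the order of the Risk Inflation Criterion \cite{FG}.

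It is classical that an optimal cut of a homogeneous sample removes a fixed share of its sum of squares \cite{Har}. The additional work in Theorem \ref{lower} is to find a sufficiently good cut in the family that PDMR actually builds.

One might hope to avoid the failure by tuning step (2b) separately from the Group Lasso. This is not possible either.

\begin{proposition}
\label{nopen}
In the example take $r=n_0=1$, the errors of case (a), $\Delta=13\lambda$ and $\sigma\leq\lambda=o(\sigma\sqrt m)$. Let $\beta'$ be $\bo$ with the coefficient of level $1$ changed to $-8\lambda$. Both vectors satisfy the second condition in \eqref{old}, for every $a\in(0,1)$. If step (2b) minimizes $2\ell_M+\mathrm{pen}_m(|M|)$, where the functions $\mathrm{pen}_m$ are arbitrary and nonrandom, then its output $\hat M$ satisfies
$$
\min\{P_{\bo}(\hat M=\T),\ P_{\beta'}(\hat M=M_{\beta'})\}\to0 .
$$
\end{proposition}

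Both true models have dimension at most three. So the first condition in \eqref{old} also holds eventually if $a$ is fixed and $\lambda/\sigma\to\infty$.

\subsection{Partition selection in logistic regression}

In the logistic model, define $\delta$ by \eqref{delta} with $8B(\beta)$ in the numerator, where
$$
B(\beta)=\sum_{i=1}^n\left[\frac{\gamma(x_{i.}^T\beta)+\gamma(x_{i.}^T\bo)}{2}-\gamma\Big(\frac{x_{i.}^T(\beta+\bo)}{2}\Big)\right].
$$
This is the Bhattacharyya distance between the two laws of $y$. For $\gamma(t)=t^2/2$ we have $8B(\beta)=\|X(\beta-\bo)\|^2$, so the two definitions of $\delta$ agree.

\begin{theorem}
\label{logit}
In the logistic model, suppose that $6\lambda^2\leq\delta$ and that $(1+a)\lambda<\rho\,\zeta_a(\rho)$ for some $a\in(0,1)$ and $0<\rho\leq\Delta/4$. Then
$$
P(\hM\neq\T)\leq2p\,e^{-2a^2\lambda^2}+2^{m+1}p\,(n+1)^{|\T|+1}e^{-\lambda^2/2}.
$$
\end{theorem}

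A penalty $\lambda^2$ of order $m+a^{-2}\log p+|\T|\log n$ is therefore enough. The theorem does not require maximum likelihood estimators to exist in the candidate models. This matters because large members of $\mathcal{M}$ may separate the data.

\subsection{A variant that does not depend on cluster sizes}

We return to the linear model. Proposition \ref{nopen} limits step (2b), and Proposition \ref{small} limits step (1). Both steps can instead be based on the polyhedron
$$
\mathcal{D}=\{\beta:|W^{-1}X^T(y-X\beta)|_\infty\leq\tau\}.
$$
\noindent{\bf (1$'$)} Let $\tilde\beta$ minimize $\Omega$ over $\mathcal{D}$, and build $\mathcal{M}$ from $\tilde\beta$ as in (2a).

\noindent{\bf (2b$'$)} Let $\tilde M$ be the smallest $M\in\mathcal{M}$ with $L_M\cap\mathcal{D}\neq\emptyset$.

This takes one second-order cone program and at most $p$ linear programs. Step (1$'$) is a Dantzig selector \cite{CT} with a group norm as objective and levelwise constraints, and we analyse it as in \cite{YZ}. Choosing the simplest model with acceptable residuals is an idea from nonparametric regression \cite{DK}.

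\begin{theorem}
\label{variant}
In the linear model, suppose that $\bo_1\neq0$ and $8\tau<\Delta\zeta_0$. Then
$$
P(\tilde M\neq\T)\leq2p\exp\big(-\tau^2/(2\sigma^2)\big).
$$
If $\bo_1=0$, the same holds with the index $1$ added to $S$ in the definition of $\zeta_0$.
\end{theorem}

The block $\bo_1$ carries the intercept, so we compare the results for $\bo_1\neq0$. For error probability $\alpha$, take $\tau=\sigma\sqrt{2\log(2p/\alpha)}$. The bounds of \cite{NPRS,GLAMER} need $a\lambda\geq\tau$, and thus
$$
\Delta>4(1+1/a)\,\tau/\zeta_a .
$$
Theorem \ref{variant} needs only $\Delta>8\tau/\zeta_0$. This is always weaker, since $a<1$ and $\zeta_0\geq\zeta_a$. If $p>n$, Proposition \ref{small} shows that the requirement on $\Delta^2$ drops by a factor of at least $(p-n)/(4r)$. For $L$-level factors and $p\geq2n$, this factor is at least $(L-1)/8$. Neither $m$ nor $\delta$ appears, and $\tau$ does not involve $\Delta$ or $\zeta_0$.

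\section{Conclusions}

Whether PDMR overfits depends on the largest true cluster. Over the subgaussian class, and for $\log p=o(m)$, the threshold is $\lambda^2=\sigma^2m$. The assumptions of \cite{NPRS} already exceed it for high-dimensional designs with equally many levels per factor, but not when one factor is much larger than the others. In the latter case the variant of Theorem \ref{variant} remains consistent.

Two questions are not settled here. For normal errors alone, our upper and lower bounds on the threshold differ by a factor of order $\sqrt{\log m}$. In logistic regression, we do not know whether the term $|\T|\log n$ is needed.

\appendix
\section*{Supplementary materials}
\section{Missing proofs}

We repeatedly use two elementary bounds. For a fixed $u\neq0$ and $t\geq0$, independence and \eqref{subg} give
\begin{equation}
\label{tail}
P(u^T\varepsilon\geq t\|u\|)\leq\exp\big(-t^2/(2\sigma^2)\big).
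\end{equation}
For $x\geq0$ and an integer $N\geq0$,
\begin{equation}
\label{binom}
\min\{1,(1+x)^N-1\}\leq2Nx,
\end{equation}
because $e^z-1\leq2z$ on $[0,1/2]$.

\subsection{Proof of Lemma \ref{est}}

By \eqref{tail}, the event $\{|W^{-1}X^T\varepsilon|_\infty\leq a\lambda\}$ has at least the stated probability. We work on this event and put $R=(1+a)\lambda/\zeta_a(\rho)<\rho$. Define
$$
K(v)=\ell(\bo+v)-\ell(\bo)-v^T\dot\ell(\bo)\geq0,\qquad F(v)=\ell(\bo+v)+\lambda\Omega(\bo+v).
$$
For $\theta\in(0,1]$, let $V_\theta$ be the set of minimizers of $F_\theta=(1-\theta)K+\theta F$. We have to bound the elements of $V_1$.

If $F_\theta(v)\leq F_\theta(0)$, then $F(v)\leq F(0)$. The last inequality defines a compact set, since $\ell$ is bounded below and $\Omega$ is a norm. So the sets $V_\theta$ are nonempty, convex and uniformly bounded.

For $v\in V_\theta$, the KKT conditions read
$$
\dot\ell(\bo+v)-\dot\ell(\bo)=\theta(X^T\varepsilon-\lambda Wg),
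$$
where $\|g_k\|\leq1$ and $g_k^TW_k(\bo_k+v_k)=\|W_k(\bo_k+v_k)\|$. Hence
$$
|W^{-1}[\dot\ell(\bo+v)-\dot\ell(\bo)]|_\infty\leq(1+a)\lambda .
$$
Multiplying the KKT equation by $v^T$ and using convexity of $\ell$ gives
$$
0\leq\theta\lambda\Big(a|Wv|_1+\sum_{k\in S}\|W_kv_k\|-\sum_{k\notin S}\|W_kv_k\|\Big),
$$
so $v\in\C_a$. The definition of $\zeta_a(\rho)$ now shows that $|v|_\infty\notin(R,\rho]$.

Being convex, $V_\theta$ lies either in $\{|v|_\infty\leq R\}$ or in $\{|v|_\infty>\rho\}$. This splits $(0,1]$ into two sets of values of $\theta$. Both are closed in $(0,1]$, because the minimizers are uniformly bounded and their limits are minimizers. By connectedness, one of the two sets is empty.

Let $v_\theta\in V_\theta$, and let $v$ be a limit point as $\theta\to0$. We have
$$
(1-\theta)K(v_\theta)\leq\theta\big(F(0)-\min F\big),
$$
so $K(v)=0$. Strict convexity of $\gamma$ gives $Xv=0$. Also $v\in\C_a$, as the cone is closed. If $v\neq0$, a small multiple of $v$ would give $\zeta_a(\rho)=0$. Thus $v=0$, so small values of $\theta$ belong to the first set. Therefore $\theta=1$ belongs to it too. \qed

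\subsection{Proof of Proposition \ref{small}}

Let $u$ be a vertex of the polytope $\{u:XW^{-1}u=0,\ |u|_\infty\leq1\}$. The equality constraints have rank at most $n$, so at least $p-n$ coordinates of $u$ equal $\pm1$. Hence $|u|_1\geq p-n$, and
$$
\sum_k\|u_k\|\leq\sqrt r\,\|u\|\leq\sqrt{r|u|_1}\leq|u|_1\sqrt{r/(p-n)} .
$$
If $a^2\geq r/(p-n)$, then $v=W^{-1}u$ is a nonzero element of $\C_a$ with $Xv=0$. This gives $\zeta_a=0$. \qed

\subsection{Proof of Theorem \ref{main}}

We use Lemmas \ref{path} and \ref{quad}, which follow this proof. Put
$$
x=\exp\Big(-\frac{a^2\lambda^2}{2\sigma^2}\Big),\qquad x'=\exp\Big(-\frac{(\lambda-\sigma\sqrt{m-1})_+^2}{2\sigma^2}\Big).
$$
By Lemma \ref{est} with $\rho=\Delta/4$, the event $\mathcal{A}=\{|\hat\beta-\bo|_\infty<\Delta/4\}$ fails with probability at most $2px$. On $\mathcal{A}$, Lemma \ref{path} gives $\T\in\mathcal{M}$. Since the family is nested, a wrong output is then a strict submodel or a strict supermodel of $\T$. Recall that for $M\subseteq M'$,
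$$
2(\ell_M-\ell_{M'})=\|(H_{M'}-H_M)y\|^2 .
$$

\emph{Submodels.} Fix $M\subsetneq\T$ and let $d=|\T|-|M|$. The vector $u=(H_{\T}-H_M)X\bo$ satisfies $\|u\|\geq\sqrt{d\delta}\geq(1+a)\lambda\sqrt d$. If $M$ is selected and $\mathcal{A}$ holds, then
$$
\lambda\sqrt d\geq\|(H_{\T}-H_M)y\|\geq\frac{u^Ty}{\|u\|}=\|u\|+\frac{u^T\varepsilon}{\|u\|}.
$$
So $-u^T\varepsilon\geq a\lambda\sqrt d\,\|u\|$, which has probability at most $x^d$ by \eqref{tail}. By Lemma \ref{path}, only $\binom{|\T|-1}{d}$ nonrandom models need to be considered for each $d$. Summing and applying \eqref{binom},
$$
P(\mathcal{A},\ \hM\subsetneq\T)\leq2(|\T|-1)x .
$$
This proves \eqref{b1}.

\emph{Supermodels.} Let $N$ be the number of true clusters with at least two levels. The sum of $|C|-1$ over all true clusters $C$ equals $p-|\T|$, so $N\leq p-|\T|$. For a nonempty set $G$ of such clusters, let $M_G$ be obtained from $\T$ by breaking every cluster in $G$ into single levels. Then $\Pi_G=H_{M_G}-H_{\T}$ is a nonrandom projection of rank at most $|G|(m-1)$, and $\Pi_GX\bo=0$.

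Suppose that $\mathcal{A}$ holds and $M\supsetneq\T$ is selected. Let $G$ be the set of true clusters that $M$ cuts. Then $M\subseteq M_G$ and $|M|-|\T|\geq|G|$. Therefore
$$
\|\Pi_G\varepsilon\|^2=2(\ell_{\T}-\ell_{M_G})\geq2(\ell_{\T}-\ell_M)\geq\lambda^2|G| .
$$
For a fixed $G$, this has probability at most $(x')^{|G|}$. The claim is trivial if $\lambda\leq\sigma\sqrt{m-1}$. Otherwise it is Lemma \ref{quad} with $d=|G|(m-1)$ and $t=\sqrt{|G|}\,(\lambda/\sigma-\sqrt{m-1})$. Summing over $G$ and applying \eqref{binom},
$$
P(\mathcal{A},\ \T\subsetneq\hM)\leq2(p-|\T|)x' .
$$
The three bounds add up to at most $4p\max(x,x')$, which is \eqref{b2}. \qed

\begin{lemma}
\label{path}
Let $\mathcal{M}$ be built as in (2a) from a vector $b$ with $|b-\bo|_\infty<\Delta/4$. Then $\T\in\mathcal{M}$. Order the true clusters of each factor by their coefficients, so that there are $|\T|-1$ boundaries between consecutive clusters in total. Every submodel of $\T$ in $\mathcal{M}$ arises by erasing some of these boundaries.
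\end{lemma}

\begin{proof}
The first claim is proved in \cite{NPRS}, and we recall the argument. Entries of $b_k$ differ by less than $\Delta/2$ within a true cluster, and by more than $\Delta/2$ across true clusters. In particular, a factor with $b_k=0$ has a single true cluster. For the other factors, the merges of height below $\Delta/2$ produce exactly the true clusters.

At that stage the clusters of each factor occupy disjoint intervals, ordered as the true coefficients are. For such clusters, the complete linkage distance is the diameter of the union. The next merge therefore joins two neighbours, after which the clusters again occupy disjoint intervals. Induction gives the second claim.
\end{proof}

\begin{lemma}[a case of {\cite[Theorem 2.1]{HKZ}}]
\label{quad}
Let $\Pi$ be a nonrandom orthogonal projection of rank at most $d$, where $d\geq1$. For independent errors satisfying \eqref{subg} and every $s>0$,
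$$
P\big(\|\Pi\varepsilon\|^2>\sigma^2(d+2\sqrt{ds}+2s)\big)\leq e^{-s}.
$$
In particular, $P\big(\|\Pi\varepsilon\|\geq\sigma(\sqrt d+t)\big)\leq e^{-t^2/2}$ for $t>0$.
\end{lemma}

\subsection{Proof of Corollary \ref{cor}}

The bound is trivial unless $a\lambda>\sigma\sqrt{2\log(4p)}$, so assume this. Condition \eqref{new} forces $\zeta_a>0$. Proposition \ref{small} and \eqref{auto} then give
$$
(1-a)\lambda=(1/a-1)\,a\lambda\geq\big(\sqrt{(p-n)/r}-1\big)_+\,\sigma\sqrt{2\log(4p)}\geq\sigma\sqrt{m-1}.
$$
Thus $\lambda_*=a\lambda$, and \eqref{b2} applies.

Now let $p\geq2n$, with $L\geq9$ levels in each factor. Then $(p-n)/r\geq(L-1)/2\geq4$, and so
$$
\big(\sqrt{(p-n)/r}-1\big)^2\geq(L-1)/8 .
$$
Moreover $p\geq2L\geq18$, so $\log(4p)\geq4$. Since $m\leq L$, condition \eqref{auto} follows. \qed

\subsection{Proof of Theorem \ref{lower}}

\emph{The assumptions.} Let $v\in\C_a$ satisfy $Xv=0$. The rows outside $J$ give $v_1=0$. The other factors are binary, so the cone inequality becomes $|Wv|_1\leq a|Wv|_1$, and $v=0$. By compactness, $\zeta_a>0$. This constant does not depend on $\Delta$, while $\delta=2n_0m^2\Delta^2/n$. The first claim follows.

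\emph{The Group Lasso solution.} Let $\bar y=(\bar y_0,\ldots,\bar y_m)^T$ be the vector of level means of the first factor, and let $H$ project onto the columns of that factor. Put $z_j=\sqrt{n_0}\,\bar y_j/\sigma$ for $1\leq j\leq m$. Let $\mathcal{E}$ be the event that
$$
\max_j|z_j|\leq2\sqrt{\log m},\qquad|\bar y_0-\Delta|\leq2\sigma\sqrt{\log m},
$$
and that $|x^T(I-H)\varepsilon|\leq\lambda\|x\|/4$ for the column $x$ of every binary factor. By \eqref{tail},
$$
P(\mathcal{E}^c)\leq2(m+1)m^{-2}+2(r-1)e^{-\lambda^2/(32\sigma^2)}\to0 .
$$

On $\mathcal{E}$ we have $\|Hy\|=\|W_1\bar y\|>\lambda$. Set $\hat\beta_1=(1-\lambda/\|Hy\|)\bar y$, and $\hat\beta_k=0$ for $k\geq2$. The residual is
$$
e=(I-H)\varepsilon+\lambda Hy/\|Hy\|,
$$
and the KKT condition for the first factor holds. A binary column $x$ has at most $m$ ones, all among the $2m$ observations of level $0$. Hence $\|Hx\|\leq\|x\|/\sqrt2$, and
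$$
|x^Te|\leq(1/4+1/\sqrt2)\lambda\|x\|<\lambda\|x\| .
$$
So $\hat\beta$ is a solution. All solutions have the same residual, and the inequalities are strict, so it is the only one.

\emph{The output contains $\T$.} On $\mathcal{E}$, the family $\mathcal{M}$ comes from clustering $\bar y$. The numbers $\bar y_1,\ldots,\bar y_m$ have range at most $4\sigma\sqrt{\log m}$, and $\bar y_0$ exceeds each of them by at least $2\lambda+4\sigma\sqrt{\log m}$. Level $0$ is therefore merged last, and $\T\in\mathcal{M}$. That last merge raises $2\ell_M$ by at least $(2n_0m^2/n)\cdot4\lambda^2>\lambda^2$, so $\T\subseteq\hM$.

It remains to find a member of $\mathcal{M}$ with a strictly smaller criterion than $\T$. Let $\bar z$ be the mean of the $z_j$, and put $Q=\sum_{j=1}^m(z_j-\bar z)^2$.

\emph{Case (a).} Here $z_j=\pm1$ and $Q=m-m\bar z^2$, where $\mathbb{E}\,m\bar z^2=1$. By Markov's inequality, $P(\sigma^2Q>\lambda^2)\to1$. When $Q>0$, the merges of height zero produce the model that separates the levels $1,\ldots,m$ by the sign of $z_j$. It has one parameter more than $\T$, and it lowers $2\ell_M$ by $\sigma^2Q$. So it beats $\T$ with probability tending to one.

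\emph{Case (b).} The $z_j$ are independent and centred, with variance $\nu\leq1$. By \eqref{subg}, their fourth moments are bounded uniformly in $n_0$. Chebyshev's inequality gives $P(Q>3\nu m/4)\to1$.

Let $M\in\mathcal{M}$ be the model reached after all merges of height at most $\sqrt\nu$, measured on the scale of the $z_j$. Tied values are merged first. So, as in the proof of Lemma \ref{path}, the levels $1,\ldots,m$ form $q$ clusters that occupy disjoint intervals. Each cluster has diameter at most $\sqrt\nu$, and the union of two neighbours has larger diameter. Pairing consecutive clusters gives $\lfloor q/2\rfloor\sqrt\nu\leq4\sqrt{\log m}$. Hence
$$
\lambda^2(|M|-|\T|)=\lambda^2(q-1)\leq8\lambda^2\sqrt{(\log m)/\nu}\leq\nu\sigma^2m/2 .
$$
The sum of squares of the $z_j$ within these clusters is at most $\nu m/4$. So $2(\ell_{\T}-\ell_M)\geq\sigma^2(Q-\nu m/4)$, which exceeds $\nu\sigma^2m/2$ when $Q>3\nu m/4$. \qed

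\subsection{Proof of Proposition \ref{nopen}}

The matrix $X^TX$ is diagonal, so $\zeta_a\geq1$. For both vectors, distinct coefficients differ by at least $8\lambda$. A strict submodel thus has squared approximation error at least $32\lambda^2$, and it loses at most two parameters. Hence $\delta\geq16\lambda^2$, and the second condition in \eqref{old} holds.

Under either vector, every level mean is within $\sigma\leq\lambda$ of its expectation, and $\hat\beta$ is a positive multiple of $\bar y$. Put $h=\mathrm{pen}_m(3)-\mathrm{pen}_m(2)$.

Under $\beta'$, the family contains $M_{\beta'}$. The next merge joins level $1$ to $\{2,\ldots,m\}$, and it raises $2\ell_M$ by at most $100\lambda^2$. So if $h>100\lambda^2$, the true model is never selected under $\beta'$.

If $h\leq100\lambda^2$, consider $\bo$. As in case (a) above, $\T$ can be selected only if $\sigma^2Q\leq100\lambda^2$. The probability of this event tends to zero. \qed

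\subsection{Proof of Theorem \ref{logit}}

By Lemmas \ref{est} and \ref{path}, $P(\T\notin\mathcal{M})\leq2pe^{-2a^2\lambda^2}$. To handle the criterion we use the method of types \cite{Cs}.

For a model $M$, the space $XL_M$ is spanned by $|M|$ indicators of clusters. Let $U_M\in\{0,\ldots,n\}^{|M|}$ collect their inner products with $y$. For $\beta\in L_M$, the probability $P_\beta(y)=e^{-\ell(\beta)}$ depends on $y$ only through $U_M$. So if $\beta,\bo\in L_M$ and $u$ is the observed value of $U_M$, then
\begin{equation}
\label{types}
e^{\ell(\bo)-\ell(\beta)}=\frac{P_\beta(U_M=u)}{P_{\bo}(U_M=u)}.
\end{equation}

\emph{Supermodels.} Fix $M\supsetneq\T$ with $|M|=|\T|+d$. If its criterion is at most that of $\T$, then
$$
\ell(\bo)-\ell_M\geq\ell_{\T}-\ell_M\geq d\lambda^2/2 .
$$
By \eqref{types}, the observed value $u$ then satisfies $P_{\bo}(U_M=u)\leq e^{-d\lambda^2/2}$. Such values have total probability at most $(n+1)^{|\T|+d}e^{-d\lambda^2/2}$.

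Every such $M$ arises from $\T$ by cutting a cluster into two, $d$ times in succession. Each cut can be chosen in at most $2^{m-1}p$ ways. Put $q=2^{m-1}p(n+1)e^{-\lambda^2/2}$. We may assume $q\leq1/2$, since otherwise the claimed bound exceeds one. Then
$$
P(\T\in\mathcal{M},\ \T\subsetneq\hM)\leq(n+1)^{|\T|}\sum_{d\geq1}q^d\leq2q(n+1)^{|\T|}.
$$

\emph{Submodels.} Write $U=U_{\T}$. Suppose that some $M\subsetneq\T$ with $|M|=|\T|-d$ has criterion at most that of $\T$. Then $\ell_M\leq\ell(\bo)+d\lambda^2/2$. Applying \eqref{types} to the model $\T$, we see that the observed value $u$ satisfies
$$
P_{\bo}(U=u)\leq e^{d\lambda^2/4}\sup_{\beta\in L_M}\sqrt{P_{\bo}(U=u)P_\beta(U=u)} .
$$
Both $P_{\bo}(y)$ and $P_\beta(y)$ are constant on $\{U=u\}$. The square root is therefore at most
$$
\sum_{y\in\{0,1\}^n}\sqrt{P_{\bo}(y)P_\beta(y)}=e^{-B(\beta)}\leq e^{-d\delta/8}\leq e^{-3d\lambda^2/4}.
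$$
So $P_{\bo}(U=u)\leq e^{-\lambda^2/2}$, whichever submodel was used. Summing over the possible values $u$,
$$
P(\T\in\mathcal{M},\ \hM\subsetneq\T)\leq(n+1)^{|\T|}e^{-\lambda^2/2}\leq2q(n+1)^{|\T|}.
$$
Adding the three bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{variant}}

In both cases of the theorem, $1\in S$ and $\bo_k=0$ for $k\notin S$. By \eqref{tail}, $\bo\in\mathcal{D}$ with probability at least $1-2pe^{-\tau^2/(2\sigma^2)}$. On this event, every $\beta\in\mathcal{D}$ satisfies $|W^{-1}X^TX(\beta-\bo)|_\infty\leq2\tau$. Consequently,
\begin{equation}
\label{near}
\beta\in\mathcal{D}\ \text{ and }\ \beta-\bo\in\C_0\quad\Longrightarrow\quad|\beta-\bo|_\infty\leq2\tau/\zeta_0<\Delta/4 .
\end{equation}
Since $\Omega(\tilde\beta)\leq\Omega(\bo)$, the triangle inequality gives $\tilde\beta-\bo\in\C_0$. By \eqref{near} and Lemma \ref{path}, $\T\in\mathcal{M}$. Moreover, $L_{\T}\cap\mathcal{D}$ contains $\bo$.

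Now let $M\subsetneq\T$ and $\beta\in L_M$. Then $\beta_k=0$ for $k\notin S$, so $\beta-\bo\in\C_0$. The model $M$ joins two levels whose true coefficients differ by at least $\Delta$, so $|\beta-\bo|_\infty\geq\Delta/2$. By \eqref{near}, $\beta\notin\mathcal{D}$. Thus $\T$ is the smallest member of $\mathcal{M}$ that meets $\mathcal{D}$. \qed

\end{document}
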